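# Proving the Kuhn–Munkres algorithm with backtracking valid by a block invariant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Many to Many (M–M) assignment problem lets each agent take several distinct tasks and each task receive several distinct agents. Zhu et al. proposed the Kuhn–Munkres algorithm with backtracking (KM_B) for it. Their main theorem says that KM_B is valid and takes $O(K^3)$ time, where $K=\sum L^a[i]$ is the total capacity of the agents. We give a short, self-contained proof for arbitrary performance values, capacities and demands. It rests on one invariant: the columns of a task stay equal, and a negative element occurs only in an agent–task block that holds a starred zero. The same invariant detects infeasible instances. The cubic bound counts arithmetic operations and holds when the matrix is stored through row and column offsets. We also show that updating the matrix element by element can cost $\Omega(K^4)$ operations.

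*Keywords:* Assignment problem; Many to Many assignment; Kuhn–Munkres algorithm; Backtracking

## 1. Introduction

The Kuhn–Munkres (K–M) algorithm [2,3] finds an optimal one-to-one assignment of agents to tasks. Capacities and demands can be modelled by copying rows and columns, but an agent may then receive the same task twice. The M–M assignment problem forbids this. The KM_B algorithm of Zhu et al. [1] therefore makes the competing copies of a zero unavailable when that zero is marked, and releases them when the mark is erased.

The difficulty is that an unavailable element may become negative before it is released, whereas the usual proof of the K–M algorithm needs a nonnegative matrix. The argument in [1] uses the K–M theorem, a three-case comparison of modified graphs, two further theorems on released elements, and a separate feasibility test. One of the theorems on released elements does not hold as stated (Section 5.1).

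In this paper, we reason about whole agent–task blocks and never follow a released element. Blocks without a star remain nonnegative, and this gives optimality by a termwise comparison. The key step is one short minimal-counterexample argument (Lemma 1). We obtain both parts of the main theorem of [1]:

- KM_B returns an optimal allocation on every feasible instance, whichever zeros it chooses (Theorem 2).
- With the matrix stored through offsets, it uses $O(K^3)$ operations (Theorem 3).

Section 4.1 states the algorithm and fixes the conventions that [1] leaves informal. The proofs use no outside result.

## 2. Literature review and preliminaries

The stars, primes and covers, and their elementary properties in Section 4.1, are due to Munkres [3]. Offsets and slack values are the standard way to make the Hungarian method cubic; see Lawler [4].

The M–M problem is a weighted simple bipartite $b$-matching problem [5, Chapter 21]. The minimum cost flow methods of Tomizawa [6] and of Edmonds and Karp [7] already solve it in $O(K^3)$ time, so the existence of a cubic algorithm is classical. Rajabi-Alni and Bagheri [8] and Xie, Luo and Huo [9] adapt the Hungarian method to related many-to-many problems. These works concern other algorithms and do not establish the validity of KM_B. To our knowledge, the only earlier argument for KM_B itself is that of [1].

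Our Theorem 1 is the usual complementary slackness argument for $b$-matchings, written for blocks. It takes the extreme offset over the copies of a vertex, as Bertsekas and Castañon [10] do with prices in the transportation problem. The inequality that certifies infeasibility is the easy direction of the Gale–Ryser theorem [11,12]. Our contribution is the invariant, the proof that KM_B preserves it, and the observation that unavailability does not disturb the slack values.

### 2.1. Problem description

**Definition 1** *(Instance).* An instance has $m$ agents with positive integer capacities $L^a[i]$, $n$ tasks with positive integer demands $L[j]$, and performance values $Q[i,j]\in[0,1]$. We put $K=\sum_i L^a[i]$. Agents of capacity zero and tasks of demand zero are omitted.

**Definition 2** *(Allocation).* An allocation is a 0–1 matrix $T$ with

$$\sum_i T[i,j]=L[j]\quad\text{for all } j,\qquad \sum_j T[i,j]\le L^a[i]\quad\text{for all } i.$$

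It is *optimal* if it maximizes $\sum Q[i,j]T[i,j]$. An instance is *feasible* if it has an allocation.

All allocations have the same number of ones, so we may equivalently minimize the total *cost*, where $C[i,j]=1-Q[i,j]$. If $\sum L[j]>K$, the instance is infeasible. Otherwise, we add $K-\sum L[j]$ dummy tasks of demand 1 and cost 0. They absorb the spare capacity and change neither feasibility nor the minimum cost. From now on they count as tasks, so every allocation has row sums exactly $L^a[i]$.

### 2.2. Blocks and conflicts

**Definition 3** *(Block).* The working matrix $M$ is a $K\times K$ matrix with $L^a[i]$ rows for agent $i$ and $L[j]$ columns for task $j$. These rows and columns meet in *block* $(i,j)$.

Initially, every element of block $(i,j)$ equals $C[i,j]$. The algorithm only adds constants to rows and columns. Hence there are always *offsets* $u_x$ and $v_y$ such that

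$$M[x,y]=C[i,j]-u_x-v_y\qquad\text{for }(x,y)\text{ in block }(i,j).\tag{1}$$

In particular, two rows of the same agent differ by a constant.

**Definition 4** *(Conflict and availability).* Two elements *conflict* if they lie in the same block, in different rows and in different columns. A *mark* is a starred or primed element, called a *star* or a *prime*. An element is *available* if it conflicts with no current mark.

Erasing a mark thus releases the elements that conflict with no other mark. This is the backtracking of KM_B.

## 3. From blocks to the M–M assignment problem

**Theorem 1** *(The optimality criterion).* Let $M$ satisfy (1). Suppose that $K$ zeros are starred, one in each row and column and at most one in each block, and that every block without a star is nonnegative. Then the starred blocks form an optimal allocation.

**Proof.** Let $T[i,j]$ be the number of stars in block $(i,j)$. Then $T$ is an allocation. By (1), the smallest element of that block is

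$$\mu[i,j]=C[i,j]-U_i-V_j,$$

where $U_i$ is the largest row offset of agent $i$ and $V_j$ is the largest column offset of task $j$. We have $\mu[i,j]\le0$ if $T[i,j]=1$, and $\mu[i,j]\ge0$ if $T[i,j]=0$. Any allocation $T'$ has the same row and column sums as $T$. Therefore

$$\sum_{i,j} C[i,j]\,\bigl(T'[i,j]-T[i,j]\bigr)=\sum_{i,j}\mu[i,j]\,\bigl(T'[i,j]-T[i,j]\bigr),$$

and every term on the right is nonnegative. □

## 4. The KM_B algorithm and its complexity

### 4.1. The algorithm

An element is *uncovered* if its row and its column are both uncovered. The steps are numbered as in [1, Section 4.1].

*Preparation Stage.* Reject if $\sum L[j]>K$. Otherwise, build $M$ as in Section 2.2.

*Processing Stage.*

- **Step 1.** Subtract from each row its minimum, and then from each column its minimum.
- **Step 2.** While some available zero has no star in its row or column, star one such zero.
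- **Step 3.** Cover the columns that hold stars. If there are $K$ stars, go to Step 7.
- **Step 4.** If there is no available uncovered zero, go to Step 6. Otherwise, prime one. If its row has no star, go to Step 5. If it has one, cover the row, uncover the column of that star, and repeat Step 4.
- **Step 5.** Start at the new prime. While the current prime has a star in its column, move to that star and then to the prime in the star's row. Unstar the visited stars and star the visited primes. Erase all primes and covers, and go to Step 3.
- **Step 6.** Let $h$ be the smallest available uncovered element; reject if there is none. Add $h$ to each covered row, subtract $h$ from each uncovered column, and go to Step 4.
- **Step 7.** Return the starred blocks, omitting the dummy tasks.

This description makes three conventions explicit. First, $M$ holds the costs $1-Q$, since the steps minimize, and each padding column is a task of its own. Second, a mark disables all the elements that conflict with it, as in Section 3.2 and Tables 1 and 2 of [1]. Third, we reject when $h$ is undefined. This will never happen on a feasible instance.

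A *phase* runs from one execution of Step 3 to the next. Whenever Step 4 begins, the following hold.

- **(P1)** All marks are zeros, no two marks conflict, and no row or column has two stars. Hence a block has at most one star.
- **(P2)** A covered row holds exactly one prime and one star, in different columns. Every prime lies in a covered row and an uncovered column. A column is covered exactly when it holds a star whose row is uncovered.

Indeed, only available zeros are marked, and Steps 3 and 4 establish and maintain (P2) directly. By (P2), each mark is covered exactly once, so Step 6 leaves it zero.

In Step 5, the column of the current prime was uncovered when that prime was placed. A star in this column therefore has an *older* prime in its row. So the series is well defined and ends without repetition. The exchange gives a star to its first row and its last column, and preserves the number of stars in every other row and column. Thus (P1) persists, and each completed phase adds one star.

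### 4.2. Validity of KM_B

The invariant consists of two statements.

- **(A)** Columns of the same task are equal.
- **(B)** Every block without a star is nonnegative.

**Lemma 1** *(Rows with two marks).* Suppose that (A) and (B) hold when Step 4 begins. If a row holds a star and a prime in different blocks, then the block of the star is nonnegative.

**Proof.** Suppose otherwise, and take the offending row $x$ with the oldest prime. Let its star be $(x,y)$ and its prime $(x,y')$. By (A), $M[x',y]<0$ for some row $x'$ of the same agent. Rows $x$ and $x'$ differ by a constant, so $M[x',y']<0$ too.

The block $\beta$ of the prime thus has a negative element, and by (B) it has a star. This star is outside row $x$ and does not conflict with $(x,y')$, so it is some $(x'',y')$. Column $y'$ was uncovered when $(x,y')$ was primed, so row $x''$ holds an older prime. That prime is outside $\beta$, since otherwise it would conflict with $(x,y')$. Hence $x''$ is an offending row with an older prime, a contradiction. □

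**Lemma 2** *(The state at Step 6).* Suppose that (A) and (B) hold when Step 6 begins. Then:

1. The columns of a task are all covered or all uncovered.
2. Every uncovered element of a starless block equals some available uncovered element.
3. Every available uncovered element is positive.

**Proof.** Step 4 has just found no available uncovered zero.

1) Suppose that a task has a covered column $y$ and an uncovered column $y'$. The star $(x,y)$ of column $y$ lies in an uncovered row. Any other mark in its block would be a prime in row $x$ or column $y$, which (P2) excludes. So $(x,y')$ is available and uncovered. By (A) it is zero, a contradiction.

2) Let $(x,y)$ be the element. If its block has no prime, it is available itself. Otherwise, the primes of the block lie in distinct rows and do not conflict, so they lie in one uncovered column $y'$. Then $(x,y')$ is available and uncovered, and it has the same value by (A).

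3) Suppose that $(x,y)$ is available, uncovered and negative. By (B) its block has a star, and by (A) that star is outside row $x$. Since $(x,y)$ is available, the star lies in column $y$. This column is uncovered, so the star has a prime in its row. By Lemma 1, that prime is in the same block. It then conflicts with $(x,y)$, a contradiction. □

**Theorem 2** *(The validity theorem).* For any choices of zeros in Steps 2 and 4, KM_B stops. It returns an optimal allocation if the instance is feasible, and rejects otherwise.

**Proof.** There are at most $K$ phases. A phase primes each row at most once, and every Step 6 that does not reject is followed by a new prime. So the algorithm stops.

Statements (A) and (B) hold after Step 1, and only Steps 5 and 6 could destroy them. Step 5 leaves $M$ unchanged and replaces each removed star by the prime in its row. Either that prime is in the same block, which then keeps a star, or the block is nonnegative by Lemma 1.

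Step 6 preserves (A) by Lemma 2(1). By Lemma 2(3) we have $h>0$, so only uncovered elements decrease, each by $h$. Those in starless blocks were at least $h$ by Lemma 2(2). Hence (A) and (B) always hold, and by Theorem 1 any returned allocation is optimal.

It remains to show that Step 6 rejects only infeasible instances. At a rejection, let $J$ be the set of tasks whose columns are uncovered. An agent whose rows are all covered has $L^a[i]$ stars in these columns, by (P2). An agent with an uncovered row has a star in each of its $|J|$ blocks there, by Lemma 2(2). Some uncovered column has no star, so

$$\sum_{j\in J}L[j]>\sum_i\min\{L^a[i],|J|\}.$$

No allocation gives agent $i$ more than $\min\{L^a[i],|J|\}$ tasks of $J$. The demand of $J$ therefore cannot be met. □

### 4.3. Complexity of KM_B

We count arithmetic operations, comparisons and array accesses at unit cost.

**Theorem 3** *(The complexity theorem).* With $M$ stored through its offsets, KM_B can be executed in $O(K^3)=O\bigl((\sum L^a[i])^3\bigr)$ time.

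**Proof.** By (1), reading an element takes constant time. So does testing availability, if each block keeps a list of its marks. Indeed, two marks of a block share a row or a column, and the elements of the block that conflict with neither are exactly those on that line. All further marks of the block lie on the same line, so only the first two need to be tested.

Preparation and Steps 1, 2 and 7 take $O(K^2)$ time. Steps 3 and 5, including rebuilding the lists, take $O(K^2)$ time per phase.

For each uncovered row $x$, we keep its *slack* $s_x$, the smallest available uncovered element of the row, or $\infty$ if there is none. The slacks are computed in $O(K^2)$ time at the start of each phase. Step 6 finds $h=\min s_x$, changes the offsets, and subtracts $h$ from the slacks. Step 4 finds a row of slack zero and scans it for an available uncovered zero. When it uncovers a column, it updates the slacks with the available elements of that column. Each of these steps takes $O(K)$ time.

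No other update is needed. Suppose that priming $(x,y)$ disables an available uncovered element $(x',y')$. An earlier mark in their block conflicts with neither of them, so it could only be $(x,y')$ or $(x',y)$. Both were uncovered, whereas all earlier marks were covered. Hence the block had no mark. The element $(x',y)$ is therefore still available and uncovered, and by (A) it has the same value as $(x',y')$. So disabling $(x',y')$ does not change $s_{x'}$.

Steps 4 and 6 run $O(K)$ times per phase, and there are at most $K$ phases. The total is $O(K^3)$. □

## 5. Some critical points in KM_B

The proof is complete. Two examples explain the form of the invariant and of Theorem 3.

### 5.1. Negative elements after backtracking

Theorem 4 of [1] asserts that erasing a prime never releases a negative element. Take $L=L^a=[2,2]$, let $Q$ be the identity matrix, and number the rows and columns of $M$ from 1 to 4. Choosing zeros in row order, Step 2 stars $(1,1)$ and $(3,3)$, and Step 4 primes $(1,2)$ and $(3,4)$. Step 6 then has $h=1$ and produces

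$$\left[\begin{array}{cc|cc}0^*&0'&1&1\\-1&-1&0&0\\\hline 1&1&0^*&0'\\0&0&-1&-1\end{array}\right].$$

Next, $(2,3)$ is primed. Step 5 erases the prime $(1,2)$ and so releases $(2,1)$, whose value is $-1$. Thus even available elements can be negative. Statement (B) allows this, because the block still has a star.

### 5.2. The need for offsets

If Step 6 updates $M$ element by element, the cubic bound fails even when all capacities and demands are 1. Let $K=2k+2$, and label both the rows and the columns $a_0,\dots,a_{k+1},b_1,\dots,b_k$. Put zeros at all $(a_r,a_r)$ and all $(b_t,a_{k+1})$, and set

$$C[a_r,b_t]=rt\quad(0\le r\le k),\qquad C[b_t,b_t]=(k+1)t.$$

All other costs are $K^2$. Dividing by $K^2$ brings the costs into $[0,1]$ without affecting the run.

Step 1 changes nothing, and Step 2, in row order, stars the elements $(a_r,a_r)$. By induction, phase $t$ begins with

$$M[a_r,b_s]=r(s-t+1),\qquad M[b_s,b_s]=(k+1)(s-t+1)\qquad(r\le k,\ s\ge t).$$

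It primes the rows $a_0,\dots,a_k,b_t$ in turn, with one Step 6 of value $h=1$ between consecutive primes, and then stars $(b_t,b_t)$. The costs $K^2$ fall by at most $k(k+1)$ in total and play no role. Each of the $k$ phases thus executes Step 6 with $1,2,\dots,k+1$ covered rows. Updating those rows takes $\Omega(K^4)$ additions in all.

The cubic bound must therefore refer to an implicit representation of $M$. The offsets provide one without changing any star, prime, cover or value of $h$.

## 6. Conclusions

KM_B keeps the columns of each task equal and the starless blocks nonnegative. This invariant shows that its output is optimal, that it rejects only infeasible instances, and that the standard offsets and slacks execute it in $O((\sum L^a[i])^3)$ time. The modified graphs, the case analysis of released elements and the separate feasibility test of [1] are not needed.

## References

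[1] H. Zhu, D. Liu, S. Zhang, Y. Zhu, L. Teng, S. Teng, Solving the Many to Many assignment problem by improving the Kuhn–Munkres algorithm with backtracking, Theoret. Comput. Sci. 618 (2016) 30–41.

[2] H.W. Kuhn, The Hungarian method for the assignment problem, Nav. Res. Logist. Q. 2 (1955) 83–97.

[3] J. Munkres, Algorithms for the assignment and transportation problems, J. Soc. Ind. Appl. Math. 5 (1) (1957) 32–38.

[4] E.L. Lawler, Combinatorial Optimization: Networks and Matroids, Holt, Rinehart and Winston, 1976.

[5] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[6] N. Tomizawa, On some techniques useful for solution of transportation network problems, Networks 1 (1971) 173–194.

[7] J. Edmonds, R.M. Karp, Theoretical improvements in algorithmic efficiency for network flow problems, J. ACM 19 (2) (1972) 248–264.

[8] F. Rajabi-Alni, A. Bagheri, Computing a many-to-many matching with demands and capacities between two sets using the Hungarian algorithm, arXiv:2211.01612, 2022.

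[9] Y. Xie, Y. Luo, X. Huo, Solving a special type of optimal transport problem by a modified Hungarian algorithm, arXiv:2210.16645, 2022.

[10] D.P. Bertsekas, D.A. Castañon, The auction algorithm for the transportation problem, Ann. Oper. Res. 20 (1989) 67–96.

[11] D. Gale, A theorem on flows in networks, Pacific J. Math. 7 (1957) 1073–1082.

[12] H.J. Ryser, Combinatorial properties of matrices of zeros and ones, Canad. J. Math. 9 (1957) 371–377.
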